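# Linear–Quadratic Mean Field Games under Erroneous Initial Information: Recovery by Probing and Sharp Small-Noise Revision Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite-population, finite-horizon linear–quadratic mean field game whose benchmark Riccati equations are solvable. Each agent starts from an erroneous observation of the initial mean field and afterwards sees only its own state. Jin, Ren, Yao and Zhang proved that, without noise and with the initial feedbacks held fixed, the private and average errors are recoverable if and only if a $2n\times2n$ Gramian is nonsingular. We allow the agents to follow any common causal protocol. Without noise, recovery is then possible if and only if the mean control has some effect on the coupling term in the dynamics, and an arbitrarily small probe suffices. For nondegenerate noise of size $\sigma\to0$ and populations with bounded second moments, we determine the smallest worst-case Nash gap up to constant factors. Unless this gap is zero, its order is $\sigma^2$, $\sigma^2\log(1/\sigma)$, an explicit rational power of $\sigma$, or $1$. If the mean control enters the dynamics directly, the gap is $O(\sigma^2\log(1/\sigma))$ with no observability assumption. We also exhibit models of this kind in which all one-shot revisions and all affine protocols have a gap of order at least $\sigma$.

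## 1. Introduction

In a mean field game (MFG), each agent responds to an aggregate that the responses themselves produce [5, 6]. In the linear–quadratic (LQ) case, the equilibrium feedback is determined by the model data and the initial mean $z_0$. Agents who are misinformed about $z_0$ must correct their feedbacks from what they observe during play.

Jin, Ren, Yao and Zhang [1] studied this problem when each agent receives $z_0+E$ and treats it as correct. They showed that an agent's deviations depend only on its private error $E$ and the average error $\bar E$. Their recovery theorem [1, Theorem 4.1] states that, without noise, the private trajectory determines $(E,\bar E)$ exactly when an observability Gramian is nonsingular. For noisy dynamics they take the revision signal as given and leave its construction open. Three questions remain. What can be done when the Gramian is singular? How accurately can the errors be recovered in noise? How close to equilibrium can the best revision scheme bring the population?

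Subsequent work addresses parts of these questions. Maximum-likelihood estimation with repeated updates is proposed in [2]. A major–minor version, under positive definiteness of an information matrix, is treated in [3]. For two populations, [4] replaces full observability by a kernel-inclusion condition for the quantities needed in replanning. These papers do not alter the control to create information. To our knowledge, they also give no lower bound over all revision schemes. Bayesian formulations of incomplete information appear in [7, 8]. A classification of minimax rates for a different problem, long-horizon adaptive LQG control, is given in [9].

The present paper uses the mean-field coupling as a channel through which the population computes its own averages. Signalling through the plant is classical in decentralized control [12], as is the advantage of nonlinear strategies [10, 11]. Computing sums over a shared channel is studied in [13]. Our averaging scheme borrows phase doubling from Kitaev [14] and nested pulse positions from Sahai [15]. The added difficulty is that no agent knows the number to be transmitted.

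Our contributions concern the infinite-population model with solvable Riccati equations and bounded second moments.

- **Recovery.** Let $Cz+F\bar u$ be the coupling term. Without noise, some protocol recovers $(E,\bar E)$ if and only if $F\ne0$ or $CA^jB\ne0$ for some $j$. Thus an arbitrarily small probe replaces the rank-$2n$ condition of [1] by the nonvanishing of one matrix entry. With nondegenerate noise, the same condition gives unbiased estimates of any accuracy $\delta$, at a probing energy polylogarithmic in $1/\delta$ (Theorem 4.3).
- **Optimal revision.** For small nondegenerate noise, we prove matching upper and lower bounds on the minimax Nash gap over all protocols. No identifiability assumption is made (Theorem 5.1).
- **Separation.** Under explicit conditions, one-shot revision as in [1], and every affine protocol, has a worst-case gap of order at least $\sigma$. If also $F\ne0$, the optimum is $O(\sigma^2\log(1/\sigma))$ (Corollary 5.2 and Theorem 5.3).

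Section 2 sets up the model. Section 3 describes error propagation under an arbitrary protocol. Sections 4 and 5 treat identification and revision, and Section 6 gives examples. The longer proofs are in the Supplementary Material.

## 2. Problem formulation and correct-information benchmark

### 2.1 Limiting model and information structure

We use the limiting model of [1], with diffusion matrix $\sigma D$. A generic agent has state $x_t\in\mathbb R^n$ and control $u_t\in\mathbb R^d$, with
$$
dx_t=(Ax_t+Bu_t+h_t)\,dt+\sigma D\,dW_t,\qquad h_t:=Cz_t+F\bar u_t,\qquad x_0=X_0. \tag{1}
$$
Here $z$ and $\bar u$ are the deterministic mean state and mean control. The cost is
$$
\begin{aligned}
J(u;z,\bar u)=\tfrac12\mathbb E\Big[&\int_0^T\big(|x_t-s_I|_{Q_I}^2+|u_t|_R^2+|x_t-\Gamma z_t-\eta|_Q^2\big)dt\\
&+|x_T-\bar s_I|_{\bar Q_I}^2+|x_T-\bar\Gamma z_T-\bar\eta|_{\bar Q}^2\Big],
\end{aligned}
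$$
where $|x|_M^2=x^\top Mx$. All coefficients are constant, $R\succ0$, and $Q_I,Q,\bar Q_I,\bar Q\succeq0$.

Put $z_0=\mathbb EX_0$. The agent receives $Z=z_0+E$, and we write $\bar E=\mathbb E[E]$ and $\xi=(E,\bar E)$.

**Assumption 2.1.** The pair $(X_0,E)$ is independent of the Brownian motion $W$. Its law $\mu$ is unknown. It belongs to the class $\mathcal P$ of all laws with $\mathbb E|X_0|^2\le\rho^2$ and $\mathbb E|E|^2\le\rho^2$, for a known $\rho>0$.

Given the agent's own controls, observing $x$ is equivalent to observing $X_0$ and
$$
y_t:=x_t-X_0-\int_0^t(Ax_s+Bu_s)\,ds=\int_0^th_s\,ds+\sigma DW_t. \tag{2}
$$
A *protocol* is a progressively measurable rule $u_t=\pi_t(X_0,Z,y_{[0,t]})$ used by all agents. It may depend on the model data, $\sigma$ and $\rho$, but not on $\mu$. For each $\mu\in\mathcal P$, we require that there be exactly one pair $(z,\bar u)$, with $z$ continuous and $\bar u\in L^2$, such that
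$$
\mathbb E\int_0^T|u_t|^2dt<\infty,\qquad z_t=\mathbb Ex_t,\qquad \bar u_t=\mathbb Eu_t .
$$
This pair is the *outcome* of $\pi$ under $\mu$.

### 2.2 Correct-information benchmark

Set $K_B=R^{-1}B^\top$, $M_B=(B+F)K_B$ and $\mathcal Q=Q_I+Q-Q\Gamma$. The Riccati equations are
$$
\begin{aligned}
-\dot P^1&=P^1A+A^\top P^1-P^1BK_BP^1+Q_I+Q,& P^1_T&=\bar Q_I+\bar Q,\\
-\dot P^0&=P^0(A+C)+A^\top P^0-P^0M_BP^0+\mathcal Q,& P^0_T&=\bar Q_I+\bar Q-\bar Q\bar\Gamma .
\end{aligned}\tag{3}
$$
The first is always solvable on $[0,T]$.

**Assumption 2.2.** As in [1], the equation for $P^0$ has a solution on $[0,T]$. Whenever $\sigma>0$, we also assume $DD^\top\succ0$.

Assumptions 2.1 and 2.2 are in force throughout. For given $(z,\bar u)$, the optimal feedback is $-K_B(P^1_tx+g_t)$, where
$$
\begin{aligned}
-\dot g&=(A^\top-P^1BK_B)g+P^1h-Q(\Gamma z+\eta)-Q_Is_I,\\
g_T&=-\bar Q_I\bar s_I-\bar Q(\bar\Gamma z_T+\bar\eta).
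\end{aligned}\tag{4}
$$
Let $A^j_t=A+C-M_BP^j_t$ for $j=0,1$, and let $\dot\Phi=A^0\Phi$ with $\Phi_0=I$. For an initial mean $\theta$, denote the correct-information equilibrium feedback by $\varphi^\theta$ and its coupling term by $h^\theta$. By [1, Section 2 and Theorem 3.4],
$$
\begin{aligned}
\varphi^\theta(t,x)&=\varphi^0(t,x)+V_t\theta,& V_t&:=-K_B(P^0_t-P^1_t)\Phi_t,\\
h^\theta_t&=h^0_t+S_t\theta,& S_t&:=(C-FK_BP^0_t)\Phi_t .
\end{aligned}\tag{5}
$$
We write $z^c$ for the equilibrium mean field with $\theta=z_0$. The erroneous feedback of [1] is $\varphi^Z$.

### 2.3 Nash gap and conventions

Let $(z,\bar u)$ be the outcome of $\pi$ under $\mu$. Completion of squares gives
$$
\operatorname{Gap}(\pi,\mu):=J(u;z,\bar u)-\inf_{u'}J(u';z,\bar u)
=\tfrac12\mathbb E\int_0^T|u_t+K_B(P^1_tx_t+g_t)|_R^2\,dt, \tag{6}
$$
where $u'$ ranges over adapted square-integrable controls. This is the average gain available to a deviator who knows $\mu$. The *minimax Nash gap* is
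$$
\varepsilon^*(\sigma):=\inf_\pi\sup_{\mu\in\mathcal P}\operatorname{Gap}(\pi,\mu).
$$
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in time. Constants implied by $\lesssim$ and $\asymp$ depend only on the model data, on $\rho$, and on a prescribed time $t_0$ when there is one. They never depend on $\sigma$ or $\mu$.

## 3. Error propagation under an arbitrary protocol

This section asks how a departure from the correct feedback appears in the agents' observations. For $\beta\in L^2([0,T];\mathbb R^d)$, define $\zeta=\mathcal Z\beta$ and $\mathcal T\beta$ by
$$
\dot\zeta=A^1_t\zeta+(B+F)\beta,\quad\zeta_0=0,\qquad
\mathcal T\beta:=(C-FK_BP^1_t)\zeta+F\beta .
$$

**Proposition 3.1.** For any protocol and any $\mu\in\mathcal P$, let $w_t=u_t-\varphi^{z_0}(t,x_t)$ and $\bar w=\mathbb Ew$. Then
$$
z=z^c+\mathcal Z\bar w,\qquad h=h^0+Sz_0+\mathcal T\bar w,\qquad
\operatorname{Gap}(\pi,\mu)\asymp\mathbb E\|w\|^2. \tag{7}
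$$

The proof is in Section S1. For the feedback $\varphi^Z$ we have $\bar w=V\bar E$, so
$$
h-h^Z=-SE+(\mathcal TV)\bar E .
$$
The Gramian condition of [1] says precisely that the $2n$ columns of $S$ and $\mathcal TV$ are linearly independent on the observation interval.

Define the *relative degree* $r$ and the leading coefficient $M_r$ as follows.

- If $F\ne0$, then $r=0$ and $M_0=F$.
- If $F=0$, then $r$ is the least $j\ge1$ with $M_j:=CA^{j-1}B\ne0$.
- If $F=0$ and there is no such $j$, then $r=\infty$.

By the Cayley–Hamilton theorem, $r\le n$ or $r=\infty$. For an interval $I\subset[0,T]$, let $\mathcal T_I$ be $\mathcal T$ with inputs supported in $I$ and outputs restricted to $I$. Let $\mathcal I$ denote integration from the left endpoint of $I$.

**Lemma 3.2.** If $r<\infty$, then
$$
\|\mathcal T_I-M_r\mathcal I^r\|\lesssim\Delta^{r+1}
$$
uniformly over intervals of sufficiently small length $\Delta$. If $r=\infty$, then $\mathcal T=0$, and $Sv\equiv0$ if and only if $Ce^{At}v\equiv0$.

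**Proof.** For $\beta$ supported in $I$, put $\zeta=\mathcal Z\beta$ and $f=\mathcal T\beta$. On $I$ we have $\|\zeta\|\lesssim\Delta\|\beta\|$, which settles the case $r=0$.

If $F=0$, then $f=C\zeta$ and $\dot\zeta=A\zeta+B(\beta-K_BP^1\zeta)+f$. Hence
$$
f=\mathcal C(\beta-K_BP^1\zeta)+\mathcal Df,
$$
where $\mathcal C$ and $\mathcal D$ are the causal convolutions with $Ce^{At}B$ and $Ce^{At}$. For finite $r$, Young's inequality gives $\|\mathcal C-M_r\mathcal I^r\|\lesssim\Delta^{r+1}$ and $\|\mathcal D\|\lesssim\Delta$. It follows first that $\|f\|\lesssim\Delta^r\|\beta\|$, and then that the stated estimate holds.

For $r=\infty$ we have $\mathcal C=0$, so $f=\mathcal Df$, and $f=0$ by Gronwall's inequality. The same computation with $\zeta=\Phi v$ gives $Sv=Ce^{At}v+\mathcal D(Sv)$. This proves the last assertion. $\square$

## 4. Error identification by probing

We next ask when the agents can make their errors identifiable by perturbing their controls.

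### 4.1 Information carried by a probe

**Lemma 4.1.** Let $r<\infty$. For every interval $I\subset[0,T]$ of sufficiently small length $\Delta$, there is a bounded $\beta_I$ supported in $I$ with the following properties.

1. Both $\mathcal Z\beta_I$ and $\psi_I:=\mathcal T\beta_I$ vanish outside $I$.
2. The function $\psi_I$ is smooth on $I$ and orthogonal to the columns of $S$ and $\mathcal TV$.
3. We have $\|\psi_I\|=1$ and $\|\beta_I\|\lesssim\Delta^{-r}$.

**Proof.** Write $I=[a,a+\Delta]$ and fix $e$ with $M_re\ne0$. Consider the inputs $\beta_t=p((t-a)/\Delta)e$ on $I$, where $p$ is a polynomial of degree at most $3n$. Integration is injective on this finite-dimensional space. Scaling therefore gives $\|M_r\mathcal I^r\beta\|\gtrsim\Delta^r\|\beta\|$. By Lemma 3.2, $\|\mathcal T_I\beta\|\gtrsim\Delta^r\|\beta\|$ for small $\Delta$.

The requirement $(\mathcal Z\beta)_{a+\Delta}=0$ and the orthogonality requirements impose $3n$ linear conditions on a space of dimension $3n+1$. Choose a nonzero solution and normalize it. $\square$

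Suppose the agents play $\varphi^{\hat z_t}$, where $\hat z_t$ is a private estimate whose population mean is constant in time. For example, $\hat z_t=Z$ is allowed. On each of finitely many nonoverlapping slots $I$, every agent adds $\alpha_Im_I\beta_I$ to its control. The amplitude $\alpha_I>0$ is common. The *message* $m_I\in L^2(\Omega)$ is a real function of the agent's data before the slot. By (2), (7) and Lemma 4.1, the agent can compute
$$
\frac1{\alpha_I}\int_I\psi_I^\top(dy_t-h^0_t\,dt)
=\mathbb E[m_I]+\frac\sigma{\alpha_I}\int_I\psi_I^\top D\,dW_t . \tag{8}
$$
The integral is defined pathwise by integration by parts. Such a rule has a unique outcome: on each successive slot, the mean message is determined by the past, and the mean state solves a linear differential equation.

For $\sigma>0$ we always take $\alpha_I=\sigma\|D^\top\psi_I\|$. The noise in (8) is then standard normal and independent of the past. The energy of the probe satisfies
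$$
\mathbb E\|\alpha_Im_I\beta_I\|^2\lesssim\sigma^2\Delta^{-2r}\,\mathbb E[m_I^2]. \tag{9}
$$

### 4.2 Averaging in noise

Formula (8) defines an *averaging channel*. In one use, each agent sends a message $m$ and receives $\mathbb E[m]+\gamma$, where $\gamma$ is a fresh standard normal variable. The *load* of a scheme is the sum of $\mathbb E[m^2]$ over its uses.

Sending a fixed variable with load of order $L$ gives variance of order $1/L$. Interaction does exponentially better.

**Lemma 4.2.** Let each agent hold a real variable $X$ with $\mathbb EX^2\le1$, and let $L\ge1$ be an integer. There are schemes, independent of the law of $X$, that produce $\hat\theta$ with
$$
\mathbb E\hat\theta=\mathbb EX,\qquad\operatorname{Var}\hat\theta\lesssim4^{-L}.
$$
Either of the following resource bounds can be met, with absolute constants:

(a) $O(L)$ uses and load $O(L^2)$;

(b) $O(2^L)$ uses and load $O(L)$.

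The proof is in Section S2. Its starting point is that the square of a noisy copy of $e^{i\theta}$ has mean exactly $e^{2i\theta}$.

### 4.3 Identifiability of the initial errors

Call $\xi$ *recoverable at $t_0$* under a protocol if a single Borel function of $(X_0,Z,y_{[0,t_0]})$ equals $\xi$ almost surely for every $\mu\in\mathcal P$.

**Theorem 4.3.** Fix $t_0\in(0,T)$.

(i) Let $\sigma=0$. Then $\xi$ is recoverable at $t_0$ under some protocol if and only if $r<\infty$. In that case the protocol can be taken as
$$
u_t=\varphi^Z(t,x_t)+\Lambda_t\binom{X_0}{Z},
$$
with $\Lambda$ deterministic, supported in $[0,t_0]$, and arbitrarily small in the supremum norm.

(ii) Let $\sigma>0$, $r<\infty$ and $0<\delta\le1/2$. A probe added to $\varphi^Z$ on $[0,t_0]$ yields an estimate $\hat\xi$ with
$$
\mathbb E[\hat\xi-\xi]=0,\qquad\mathbb E|\hat\xi-\xi|^2\le\delta^2 .
$$
Its energy is $O(\sigma^2\log(1/\delta))$ if $r=0$, and $O(\sigma^2\log^{2r+2}(1/\delta))$ if $r\ge1$.

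In both constructions the probe leaves the mean field at $t_0$ unchanged.

**Proof.** Since $\xi=(Z-\mathbb EX_0,\ \mathbb EZ-\mathbb EX_0)$, it suffices to find the means of the $2n$ coordinates of $(X_0,Z)$.

For (i), let $r<\infty$ and send these coordinates on $2n$ slots in $[0,t_0]$. Formula (8) returns their means exactly, however small the amplitudes are.

If $r=\infty$, then (7) and Lemma 3.2 give $h=h^0+Sz_0$ under every protocol. Take $X_0=0$ and $E\in\{0,e\}$ with $|e|=\rho$. Let the probability of $e$ be either $1/3$ or $2/3$. An agent with $E=0$ has the same data in both populations, but $\bar E$ differs.

For (ii), apply Lemma 4.2 to each coordinate of $(X_0,Z)/(2\rho)$, with $L\asymp\log(1/\delta)$. If $r=0$, use scheme (b), since (9) does not depend on the slot length. If $r\ge1$, use scheme (a) with slots of length $\asymp1/L$. By (9), the energies are $O(\sigma^2L)$ and $O(\sigma^2L^{2r+2})$, respectively.

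The final assertion follows from property 1 of Lemma 4.1. $\square$

**Remark 4.4.** Nonsingularity of the Gramian of [1] implies $r<\infty$, and Section 6.2 shows that the converse fails. In case (i) every agent reconstructs $z_{t_0}=z^c_{t_0}+(\mathcal ZV)_{t_0}\bar E$, which initializes the revision of [1, Section 4]. The construction in (i) also works exactly in a finite population: take $\mu$ to be the empirical law.

## 5. Strategy revision in the stochastic case

The last question is how well the population can play when learning and probing are both charged to the Nash gap.

### 5.1 The optimal order of the gap

The functions $S$ and $V$ are real analytic, because $P^0$, $P^1$ and $\Phi$ solve a polynomial differential system. For $v\in\mathbb R^n$, let
$$
k(v):=\operatorname{ord}_{t=0}S_tv,\qquad \ell(v):=\operatorname{ord}_{t=0}V_tv
$$
be the orders of vanishing at $0$. An order is infinite exactly when the function vanishes on $[0,T]$. Thus $k(v)$ measures how late an error in direction $v$ becomes visible, and $\ell(v)$ measures how late it affects the control.

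If $\ell(v)=\infty$, set $\varepsilon_v=0$. Otherwise put
$$
\nu(v):=\min\{k(v)-\ell(v),\,r\}.
$$
Writing $\ell=\ell(v)$ and $\nu=\nu(v)$, define
$$
\varepsilon_v(\sigma):=
\begin{cases}
\sigma^2,&\nu<0,\\
\sigma^2\log(1/\sigma),&\nu=0,\\
\sigma^{2(2\ell+1)/(2\ell+2\nu+1)},&1\le\nu<\infty,\\
1,&\nu=\infty .
\end{cases}
$$
The sets $\{k\ge j\}$ and $\{\ell\ge j\}$ form two chains of subspaces. Hence only finitely many functions $\varepsilon_v$ occur in a given model.

**Theorem 5.1.** Under Assumptions 2.1 and 2.2, for all sufficiently small $\sigma>0$,
$$
\varepsilon^*(\sigma)\asymp\max_{v\in\mathbb R^n}\varepsilon_v(\sigma).
$$
For any prescribed $t_0\in(0,T)$, this order is attained by a protocol that stops probing and revising at $t_0$. Its mean field satisfies $z=z^c$ on $[t_0,T]$ for every $\mu\in\mathcal P$.

The upper bound is proved in Section S3. The agents keep exactly unbiased estimates of $z_0$ and update them at geometrically spaced times. In each direction they either listen or probe, according to which term attains the minimum in $\nu$.

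The lower bound is proved in Section S4. It bounds the information an agent can acquire by the Nash gap itself.

**Corollary 5.2.** As $\sigma\to0$, the following hold.

(a) We have $\varepsilon^*(\sigma)\to0$ if and only if either $r<\infty$, or $Vv\equiv0$ for every $v$ with $Ce^{At}v\equiv0$.

(b) If $F\ne0$, then $\varepsilon^*(\sigma)\lesssim\sigma^2\log(1/\sigma)$. This order is exact when $V_0\ne0$.

(c) If $1\le r<\infty$, then $\varepsilon^*(\sigma)\lesssim\sigma^{2/(2r+1)}$.

**Proof.** The value $\nu(v)=\infty$ occurs exactly when $r=k(v)=\infty$ and $\ell(v)<\infty$. Lemma 3.2 then gives (a). The upper bounds follow from $\nu\le r$ and, for $\nu\ge1$, from
$$
\frac{2\ell+1}{2\ell+2\nu+1}\ge\frac1{2\nu+1}.
$$
If $F\ne0$ and $V_0v\ne0$, then $\nu(v)=0$. $\square$

### 5.2 One-shot and affine protocols

A protocol is *one-shot* if it plays $\varphi^Z$ up to a deterministic time $t_1$ and then plays $-K_BP^1_tx_t+b_t$, where the whole path $b$ is chosen from the agent's data at $t_1$. The time $t_1$ may depend on $\sigma$. This class contains the revisions of [1, Sections 4 and 5], for any signal computed from the private history.

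A protocol is *affine* if
$$
u_t=b_t+\Lambda_t\binom{X_0}{Z}+\int_0^t\Lambda'(t,s)\,dy_s
$$
with deterministic square-integrable coefficients. This class contains repeated revision based on linear least squares or Kalman filtering.

**Theorem 5.3.** For all sufficiently small $\sigma>0$, the following hold with constants independent of the protocol.

(a) If $V_0\ne0$, every one-shot protocol has $\sup_\mu\operatorname{Gap}(\pi,\mu)\gtrsim\sigma$.

(b) If some $v$ has $Sv\equiv0$ and $Vv\not\equiv0$, every affine protocol has $\sup_\mu\operatorname{Gap}(\pi,\mu)\gtrsim\sigma$.

The proof is in Section S5.

## 6. Examples

### 6.1 The experimental model of [1]

Take $A=-I_2$ and $B=F=\frac12I_2$. Let $C$, $R$, $\Gamma$, $\bar\Gamma$ and all state weights equal $I_2$. Then $P^j=p^jI_2$, where
$$
-\dot p^0=1-p^0-\tfrac12(p^0)^2,\quad p^0_T=1,\qquad
-\dot p^1=2-2p^1-\tfrac14(p^1)^2,\quad p^1_T=2 .
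$$
At a common argument $p$, the second right-hand side exceeds the first by $(1-p/2)^2$. Comparison gives $p^1>p^0$ and $0<p^0\le1$. Hence $V_0$ and $S_0=(1-p^0_0/4)I_2$ are invertible.

It follows that $\varepsilon^*(\sigma)\asymp\sigma^2\log(1/\sigma)$. Every one-shot protocol has a worst-case gap of order at least $\sigma$.

### 6.2 Models with a singular Gramian

Take the product of two uncoupled blocks. The first is scalar, with $A=C=F=0$, $B=R=\bar Q=\bar\Gamma=1$, and all other weights zero. In this block
$$
P^0=0,\qquad V_t=P^1_t=(1+T-t)^{-1},\qquad S=0 .
$$
A private error in this coordinate affects the control, but it lies in the kernel of the Gramian of [1].

The second block has zero state weights and $R=1$. For $r=0$, let it be scalar with $A=C=0$ and $B=F=1$. For $r\ge1$, let it be a chain of $r$ integrators:
$$
Ae_1=0,\qquad Ae_{j+1}=e_j,\qquad B=e_r,\qquad C=e_1e_1^\top .
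$$
Every $v$ with finite $\ell(v)$ has $\ell(v)=0$, and the first coordinate has $\nu=r$. Therefore
$$
\varepsilon^*(\sigma)\asymp\sigma^2\log(1/\sigma)\quad(r=0),\qquad
\varepsilon^*(\sigma)\asymp\sigma^{2/(2r+1)}\quad(r\ge1).
$$
So Corollary 5.2(c) is sharp for each $r$. For $r=0$, Theorem 5.3 shows that affine and one-shot protocols both lose an unbounded factor. If the second block is removed, then $\varepsilon^*(\sigma)\asymp1$.

## 7. Conclusion

Once small common probes are allowed, noiseless recovery of the initial errors requires only a finite relative degree. With small nondegenerate noise, that degree and two orders of vanishing determine the best achievable Nash gap up to constants.

The noisy results concern the infinite-population model, with no limit on the bandwidth or amplitude of the controls. The protocols must be agreed in advance, and they are approximate equilibria. We have not determined the corresponding rates for finite populations, where the averaging schemes amplify sampling fluctuations.

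## Supplementary Material

### S1. Proof of Proposition 3.1

Let $\delta$ denote the difference from the benchmark with initial mean $z_0$. Averaging the control and the dynamics gives
$$
\delta\bar u=-K_BP^1\delta z+\bar w,\qquad
\delta\dot z=(A+C)\delta z+(B+F)\delta\bar u,\qquad\delta z_0=0 .
$$
These equations yield the two identities in (7).

Put $w'=w+K_B\delta g$ and $\bar w'=\mathbb Ew'$. By (6), $\operatorname{Gap}\asymp\mathbb E\|w'\|^2$. Equation (4) gives $\|\delta g\|\lesssim\|\bar w\|$, so $\mathbb E\|w'\|^2\lesssim\mathbb E\|w\|^2$.

For the converse, let $p=P^1\delta z+\delta g$, so that $\delta\bar u=-K_Bp+\bar w'$. From (3) and (4),
$$
\dot p=-A^\top p-\mathcal Q\,\delta z+P^1B\bar w',\qquad p_T=P^0_T\delta z_T .
$$
Then $q=p-P^0\delta z$ and $\delta z$ satisfy
$$
\begin{aligned}
\dot q&=-(A^\top-P^0M_B)q+\big(P^1B-P^0(B+F)\big)\bar w',& q_T&=0,\\
\delta\dot z&=A^0\delta z-M_Bq+(B+F)\bar w',&\delta z_0&=0 .
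\end{aligned}
$$
Solving backward and then forward gives $\|q\|+\|\delta z\|\lesssim\|\bar w'\|$. Since $\delta g=q+(P^0-P^1)\delta z$, we obtain $\mathbb E\|w\|^2\lesssim\mathbb E\|w'\|^2$. $\square$

### S2. Proof of Lemma 4.2

Write $\theta=\mathbb EX\in[-1,1]$. Sending $m$ *with gain $\lambda$* means sending $\lambda m$ and dividing the output by $\lambda$. A complex message takes two uses.

**Step 1: phase doubling.** Send $X$ and receive $Y\sim N(\theta,1)$. Put $m_0=e^{1/2+iY}$, so that $\mathbb Em_0=e^{i\theta}$. For $j=0,\dots,L-1$, send $m_j$ with gain $\lambda\ge1$, receive
$$
\zeta_j=\mathbb Em_j+\gamma_j/\lambda,
$$
and put $m_{j+1}=\zeta_j^2$.

The real and imaginary parts of $\gamma_j$ are independent standard normal variables. Hence $\mathbb E\gamma_j=\mathbb E\gamma_j^2=0$, and by induction $\mathbb Em_j=e^{i2^j\theta}$. The moments $\mathbb E|m_j|^2$ are bounded by an absolute constant. This step therefore has load $O(\lambda^2L)$.

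Define $f_j(x)=x+2^{-j}\operatorname{Arg}(\zeta_je^{-i2^jx})$. Since $\arcsin(1/10)<1/8$ and $3+1/8<\pi$,
$$
|x-\theta|\le3\cdot2^{-j}\ \text{ and }\ |\gamma_j|\le\lambda/10
\quad\Longrightarrow\quad|f_j(x)-\theta|\le2^{-j-1}. \tag{S1}
$$
Moreover $\mathbb P(|\gamma_j|>\lambda/10)=e^{-\lambda^2/200}$.

We next construct, for each scheme, an estimate $\tilde\theta\in[-1,1]$ with
$$
\mathbb E(\tilde\theta-\theta)^2\lesssim4^{-L}. \tag{S2}
$$

**Step 2: scheme (a).** Take $\lambda^2=600L$, $x_0=0$ and $x_{j+1}=f_j(x_j)$. By (S1), $|x_L-\theta|\le2^{-L}$ outside an event of probability at most $Le^{-3L}$. The projection of $x_L$ onto $[-1,1]$ satisfies (S2).

**Step 3: scheme (b).** Take $\lambda=20$. The *level-$j$ cells* are the intervals $[a2^{-j},(a+1)2^{-j})$, $a\in\mathbb Z$, that meet $[-1,1]$. Let $c_j(x)$ be the cell containing $x$. Starting from $x_0=0$, we construct estimates with
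$$
\mathbb P(|x_j-\theta|\le2^{-j})\ge3/4. \tag{S3}
$$

Suppose $x_0,\dots,x_j$ have been constructed, with $j<L$. For each level-$j$ cell $c$, send the indicator of $\{\operatorname{dist}(x_j,c)\le2^{-j}\}$ with gain $\lambda$. At most four indicators are nonzero, so the load is at most $4\lambda^2$. The output $Y_j(c)$ is a deterministic number $p_j(c)$ plus fresh $N(0,\lambda^{-2})$ noise. By (S3),
$$
p_j(c_j(\theta))\ge\tfrac34,\qquad
p_j(c_j(x))\le\tfrac14\quad\text{if }|x-\theta|>3\cdot2^{-j}. \tag{S4}
$$

Call $x\in[-1,1]$ *accepted* if
$$
\sum_{l=a}^j\Big(Y_l(c_l(x))-\tfrac12\Big)\ge0\qquad\text{for every }a=0,\dots,j .
$$
Acceptance depends only on $c_j(x)$. Let $x'$ be the leftmost accepted point, or $0$ if there is none. Set $x_{j+1}=f_j(x')$.

Put $q=e^{-\lambda^2/32}$. A sum of $s$ independent $N(0,\lambda^{-2})$ variables exceeds $s/4$ with probability at most $q^s$. By (S4), $\theta$ is rejected with probability at most $\sum_{s\ge1}q^s$.

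Any $x\in[-1,1]$ with $|x-\theta|>3\cdot2^{-j}$ satisfies
$$
3\cdot2^{-a}<|x-\theta|\le6\cdot2^{-a}
$$
for some $1\le a\le j$. For fixed $a$, these points meet at most $13\cdot2^{j-a}$ level-$j$ cells. Apply (S4) to the sum starting at $a$. Each such cell is accepted with probability at most $q^{j-a+1}$.

Thus $|x'-\theta|\le3\cdot2^{-j}$ outside an event of probability at most $7\sum_{s\ge1}(2q)^s$. By (S1), the failure probability for $x_{j+1}$ is at most
$$
7\sum_{s\ge1}(2e^{-12.5})^s+e^{-2}<\tfrac14 .
$$
This proves (S3) for all $j\le L$, with total load $O(L)$.

Finally, send the level-$L$ indicators with gain $10\sqrt L$. This has load at most $400L$. Let $\tilde\theta$ be the leftmost $x\in[-1,1]$ with $Y_L(c_L(x))\ge1/2$, or $0$ if there is none. All noises in this round are smaller than $1/4$ in modulus, except with probability at most
$$
2(2^{L+1}+1)e^{-100L/32}\lesssim4^{-L}.
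$$
Outside the exceptional event, (S4) gives $|\tilde\theta-\theta|\le3\cdot2^{-L}$. This proves (S2).

**Step 4: removing the bias.** Let $b=\theta-\mathbb E\tilde\theta$, so that $b^2\lesssim4^{-L}$. Send $X-\tilde\theta$ and receive $U_0\sim N(b,1)$. For $j=1,\dots,L$, send $2U_{j-1}$ and receive $U_j\sim N(2^jb,1)$. The load is at most
$$
4+\sum_{j=1}^L(4^jb^2+4)=O(L).
$$
The estimate $\hat\theta=\tilde\theta+2^{-L}U_L$ has mean $\theta$ and variance $\operatorname{Var}\tilde\theta+4^{-L}$. Adding up the uses and loads gives (a) and (b). $\square$

### S3. Proof of the upper bound in Theorem 5.1

We may decrease $t_0$ to any fixed positive value, and we assume $t_0\le1$.

**Coordinates.** Choose a basis $v_1,\dots,v_n$ such that each subspace $\{v:k(v)\ge a\}$, $0\le a\le\infty$, is spanned by basis vectors. Write $k_j,\ell_j,\nu_j$ for the indices of $v_j$, and write $z_0=\sum_j\theta_jv_j$.

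For finite $k_j$ we have $S_tv_j=t^{k_j}b_j+O(t^{k_j+1})$. The vectors $b_j$ belonging to a common value of $k_j$ are linearly independent. Otherwise a combination of the corresponding $v_j$ would have higher order, contrary to the choice of basis. Hence the functions $s\mapsto s^{k_j}b_j$ are linearly independent on $[1,3/2]$.

As $\tau\to0$, the Gram matrix of the functions $\tau^{-k_j-1/2}Sv_j$ on $[\tau,3\tau/2]$ therefore has a nonsingular limit. For $t_0$ small and all $\tau\le t_0$, we obtain smooth dual functions on this interval with
$$
\langle\chi_j,Sv_{j'}\rangle=\mathbf 1_{\{j=j'\}},\qquad
\|\chi_j\|^2\lesssim\tau^{-2k_j-1}\qquad(k_j<\infty). \tag{S5}
$$

**The protocol.** Let $H=\lceil2\log_2(1/\sigma)\rceil$ and $\tau_p=2^{p-H}t_0$. Then $\tau_0\le\sigma^2$ and $\tau_H=t_0$. For $0\le p<H$, epoch $p$ is $[\tau_p,\tau_{p+1}]$. Its first half contains no probes. Its second half is divided into $n$ equal parts, one for the probes of each coordinate.

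Each agent plays $\varphi^{\hat z_t}$ plus the probes, where $\hat z_t=\sum_j\hat\theta_{j,t}v_j$. Initially $\hat z_0=X_0$, which is unbiased for $z_0$ and has bounded variance. Estimates change only at the ends of epochs, in one of two ways.

- *Listening.* Replace $\hat\theta_j$ by $\int\chi_j^\top(dy-h^0dt)$, computed on the first half of the epoch.
- *Probing.* Replace $\hat\theta_j$ by the result of Lemma 4.2 for the $j$th coordinate of $X_0$. The coordinate is divided by a fixed constant to make its second moment at most $1$, and the result is scaled back.

We check by induction that all estimates remain unbiased. While they are unbiased, $\bar w$ is a linear combination of the $\beta_I$. Hence (8) holds, and outside the probing slots we have $z=z^c$ and $h=h^0+Sz_0$. Probing is then unbiased by Lemma 4.2. Listening is unbiased by (S5), with variance $O(\sigma^2\tau_p^{-2k_j-1})$. In particular, $z=z^c$ on $[t_0,T]$.

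Let $e_{j,p}$ be the variance of $\hat\theta_j$ after epoch $p$. This estimate is used during the next epoch, or on $[t_0,T]$ if $p=H-1$. Let $\mathcal E_j$ be the total probing energy for coordinate $j$. Since $|V_tv_j|\lesssim t^{\ell_j}$, Proposition 3.1 gives
$$
\operatorname{Gap}\lesssim\sum_{j:\,\ell_j<\infty}\Big(\sigma^2+\mathcal E_j+\sum_{p<H}\tau_p^{2\ell_j+1}e_{j,p}\Big). \tag{S6}
$$
Here coordinates with $\ell_j=\infty$ are never updated. We now specify the other updates and bound each bracket by a constant times $\varepsilon_{v_j}(\sigma)$. The index $j$ is omitted.

**Case 1: $\nu=\infty$.** Never update. The bracket is $O(1)$.

**Case 2: $\nu=k-\ell<\infty$.** Listen in every epoch with $\tau_p^{2k+1}\ge\sigma^2$. The inner sum in (S6) is bounded by a constant times
$$
\sum_{p<H}\min\{\tau_p^{2\ell+1},\ \sigma^2\tau_p^{-2\nu}\}.
$$
This is $O(\sigma^2)$ for $\nu<0$ and $O(\sigma^2H)$ for $\nu=0$. For $\nu\ge1$, split the sum at $\tau_*=\sigma^{2/(2\ell+2\nu+1)}$. Both parts are geometric and are $O(\tau_*^{2\ell+1})$.

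**Case 3: $\nu=r=0<k-\ell$.** Probe once, in epoch $0$, using scheme (b) with $L=H$. By (9), $\mathcal E\lesssim\sigma^2H$. All the variances $e_p$ are $O(4^{-H})=O(\sigma^4)$.

**Case 4: $1\le\nu=r<k-\ell$.** Put $\tau_*=\sigma^{2/(2\ell+2r+1)}$. For small $\sigma$ it lies in $[\tau_0,\tau_{H-1}]$. Do not update in the epochs with $\tau_p<\tau_*$. They contribute $O(\tau_*^{2\ell+1})$.

Number the remaining epochs $q=1,2,\dots$, so that $\tau_p\asymp2^q\tau_*$. In the $q$th, use scheme (a) with $L=(\ell+1)q$ and slots of length $\asymp\tau_p/L$. These epochs contribute at most a constant times
$$
\sum_{q\ge1}(2^q\tau_*)^{2\ell+1}4^{-(\ell+1)q}=\tau_*^{2\ell+1}
$$
to the inner sum. By (9),
$$
\mathcal E\lesssim\sigma^2\sum_{q\ge1}(2^q\tau_*)^{-2r}q^{2r+2}
\lesssim\sigma^2\tau_*^{-2r}=\tau_*^{2\ell+1}.
$$

In every case the bracket is $O(\varepsilon_{v_j}(\sigma))$, uniformly in $\mu\in\mathcal P$. $\square$

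### S4. Proof of the lower bound in Theorem 5.1

Fix a protocol and a unit vector $v$ with $\ell=\ell(v)<\infty$. Put $\varsigma=\rho/2$. For $|\vartheta|\le\varsigma$, let $\mu_\vartheta\in\mathcal P$ be the law of
$$
X_0=(\vartheta+\varsigma\gamma)v,\qquad E=-\vartheta v,\qquad\gamma\sim N(0,1).
$$
Then $z_0=\vartheta v$ and $Z=0$. These laws also satisfy the independence of $E$ and $X_0$ assumed in [1]. Let $\mathbb P_\vartheta$ be the law of the data $(X_0,y)$.

Let $\epsilon$ be any finite positive upper bound for $\sup_\vartheta\mathbb E_\vartheta\|w\|^2$. By Proposition 3.1, it suffices to show $\epsilon\gtrsim\varepsilon_v(\sigma)$. The drift of $y$ is
$$
h(\vartheta)=h^0+\vartheta Sv+\mathcal T\bar w(\vartheta),\qquad\|\bar w(\vartheta)\|^2\le\epsilon . \tag{S7}
$$

**The control as an estimator.** The process $a_t=u_t-\varphi^0(t,x_t)$ is a causal function of the data, and this function does not depend on $\vartheta$. By (5), $w_t=a_t-\vartheta V_tv$. Let the subscript $\tau$ indicate restriction to $[0,\tau]$. The Cauchy–Schwarz inequality gives
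$$
\check\vartheta_\tau:=\frac{\langle Vv,a\rangle_\tau}{\|Vv\|_\tau^2},\qquad
\mathbb E_\vartheta(\check\vartheta_\tau-\vartheta)^2\le\delta_\tau^2:=\frac{\epsilon}{\|Vv\|_\tau^2}. \tag{S8}
$$

**Entropy inequalities.** Suppose that under $\mathbb Q$ the variable $X_0$ has its $\mu_0$-law and $y$ has drift $\hat h$. Assume that $\hat h$ is either deterministic and square integrable, or bounded and causal. Girsanov's theorem gives the relative entropy of the data up to time $\tau$:
$$
\mathrm{KL}_\tau(\mathbb P_\vartheta\|\mathbb Q)=\frac{\vartheta^2}{2\varsigma^2}
+\frac1{2\sigma^2}\mathbb E_\vartheta\int_0^\tau|h_t(\vartheta)-\hat h_t|^2_{(DD^\top)^{-1}}dt . \tag{S9}
$$
We also use two standard inequalities [17, Chapter 2], valid for any probability measures $\mathbb P,\mathbb Q$ and any event $G$:
$$
\mathbb P(G^c)+\mathbb Q(G)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)},\qquad
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(G)\log\frac1{\mathbb Q(G)}-\log2 . \tag{S10}
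$$
The first is the Bretagnolle–Huber inequality. The second is the data-processing bound behind Fano's lemma.

Apply the first inequality to $G=\{\check\vartheta_T\ge\vartheta/2\}$ with $\vartheta>0$, and use (S8) and Chebyshev's inequality. If $\check\vartheta_T$ depends only on the data up to $\tau$, we obtain
$$
\epsilon\gtrsim\vartheta^2\exp\big(-\mathrm{KL}_\tau(\mathbb P_\vartheta\|\mathbb P_0)\big). \tag{S11}
$$

**The case $\nu<0$.** We may assume $\epsilon\le\sigma^2$. For $\vartheta=\sigma$, (S7) gives $\|h(\vartheta)-h(0)\|^2\lesssim\sigma^2$. The entropy in (S11), with $\tau=T$, is then bounded. Hence $\epsilon\gtrsim\sigma^2$.

**The case $\nu\ge0$.** We build the reference drift from the agent's own control, in the spirit of Duncan's identity between information and causal estimation error [16].

Fix a small $\bar\tau<1$ such that $|V_tv|\gtrsim t^\ell$ on $[0,\bar\tau]$ and Lemma 3.2 applies there. For $0<t\le\bar\tau$, let $\hat\vartheta_t$ be the projection of $(V_tv)^\top a_t/|V_tv|^2$ onto $[-\varsigma,\varsigma]$. Then
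$$
|V_tv|\,|\hat\vartheta_t-\vartheta|\le|w_t| .
$$
Let $\mathbb Q$ have the bounded causal drift $\hat h_t=h^0_t+\hat\vartheta_tS_tv$. This measure does not depend on $\vartheta$.

Let $t\le\tau\le\bar\tau$, and interpret $\tau^\infty$ as $0$. Since $k(v)-\ell\ge\nu$ and $r\ge\nu$,
$$
|S_tv|\lesssim\tau^\nu|V_tv|,\qquad\|\mathcal T_{[0,\tau]}\|\lesssim\tau^\nu .
$$
Together with (S7) and (S9), this gives
$$
\mathrm{KL}_\tau(\mathbb P_\vartheta\|\mathbb Q)\lesssim1+\sigma^{-2}\tau^{2\nu}\epsilon
\qquad\text{for all }|\vartheta|\le\varsigma .
$$

Choose $M\ge\max\{1,\varsigma/(2\delta_\tau)\}$ points of $[-\varsigma,\varsigma]$ with spacing $4\delta_\tau$. For these points, the events
$$
G_\vartheta=\{|\check\vartheta_\tau-\vartheta|<2\delta_\tau\}
$$
are disjoint. So one of them has $\mathbb Q(G_\vartheta)\le1/M$. By (S8), $\mathbb P_\vartheta(G_\vartheta)\ge3/4$. The second inequality in (S10) and $\delta_\tau^2\lesssim\epsilon\tau^{-2\ell-1}$ now yield a constant $c$ such that
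$$
\log\frac{\tau^{2\ell+1}}\epsilon\le c\big(1+\sigma^{-2}\tau^{2\nu}\epsilon\big),\qquad0<\tau\le\bar\tau . \tag{S12}
$$

There are three possibilities.

- If $\nu=\infty$, take $\tau=\bar\tau$. This gives $\epsilon\gtrsim1$.
- If $\nu=0$, take $\tau=\bar\tau$. Either $\epsilon\ge\sigma$, or $\log(1/\sigma)\lesssim1+\epsilon/\sigma^2$. In both cases $\epsilon\gtrsim\sigma^2\log(1/\sigma)$ for small $\sigma$.
- If $1\le\nu<\infty$, take $\tau=\sigma^{2/(2\ell+2\nu+1)}$ and put $x=\epsilon/\tau^{2\ell+1}$. Then (S12) reads $\log(1/x)\le c(1+x)$, so $x\gtrsim1$.

Thus $\epsilon\gtrsim\varepsilon_v(\sigma)$ in all cases. Applying this to one vector for each of the finitely many functions $\varepsilon_v$ completes the proof. $\square$

### S5. Proof of Theorem 5.3

We keep the notation of Section S4.

(a) Choose a unit vector $v$ with $V_0v\ne0$. Up to $t_1$ we have $w=-\vartheta Vv$. If $t_1\ge\sigma$, then
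$$
\epsilon\ge\varsigma^2\int_0^\sigma|V_tv|^2dt\gtrsim\sigma .
$$
If $t_1<\sigma$, take $\vartheta=\sqrt\sigma$. On $[0,t_1]$ we have $h(\vartheta)-h(0)=\vartheta(S-\mathcal TV)v$. By (S9),
$$
\mathrm{KL}_{t_1}(\mathbb P_\vartheta\|\mathbb P_0)\lesssim\sigma+t_1/\sigma\lesssim1 .
$$
For a one-shot protocol, the whole path $a$ is determined by the data up to $t_1$. The same is then true of $\check\vartheta_T$, and (S11) gives $\epsilon\gtrsim\sigma$.

(b) Take a unit vector $v$ as in the statement. For an affine protocol, the equations defining the outcome are affine in $(\vartheta,z,\bar u)$. By uniqueness of the outcome, $h(\vartheta)$ is affine in $\vartheta$. Since $Sv\equiv0$, (S7) gives
$$
\|h(\vartheta)-h(0)\|^2=\frac{\vartheta^2}{\varsigma^2}\big\|\mathcal T\big(\bar w(\varsigma)-\bar w(0)\big)\big\|^2\lesssim\vartheta^2\epsilon .
$$
We may assume $\epsilon\le\sigma$. For $\vartheta=\sqrt\sigma$, the entropy $\mathrm{KL}_T(\mathbb P_\vartheta\|\mathbb P_0)$ is then bounded, and (S11) gives $\epsilon\gtrsim\sigma$. $\square$
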